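\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\en}{en}

\title{The Curse of Dimensionality for\\ Filter-based Sparse Fourier Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signal on $\Z_n^d$ with $k$ nonzero Fourier coefficients can be recovered in time $k\polylog N$, where $N=n^d$, if $d=1$ or $n=2$. For other shapes, the filters behind these algorithms lose a factor exponential in $d$. Kapralov, Velingker and Zandieh avoided this factor at the price of a higher power of $k$. It has remained open whether better filters could avoid both losses.

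We prove unconditionally that they cannot. For all powers of two $n\ge4$ and $k\le N^{1/3}$, there is a set of at most $2k$ frequencies whose coefficients take
\[
k\cdot 2^{\Omega(\min\{d,\log k\})}/\polylog N
\]
operations to estimate to inverse polynomial accuracy by filtering. The bound holds for linear circuits of any depth with bounded filter norms and limited cancellation. The samples, the wiring and the constants may all depend on the frequencies, and colliding frequencies may be subtracted at unit cost. In the same model the cyclic and Hadamard cases cost $k\polylog N$, whereas $\Z_4^d$ requires $k^{1+\Omega(1)}$.

We prove the same bound for subtracting known frequencies in time domain, on every sample set that determines the signal. We also show that $k\cdot2^{\Theta(d)}$ is the right answer at accuracy $2^{-d}$ when $\log\log N\ll d\le\log k$.
\end{abstract}

\section{Introduction}

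The FFT computes the Fourier transform on $\Z_n^d$ in $O(N\log N)$ operations, however $N=n^d$ is divided into side length and dimension. One would like a sparse analogue: an algorithm that takes time $k\polylog N$, for every shape of the domain, on signals with $k$ nonzero coefficients. Such algorithms exist for $d=1$ \cite{HIKP} and for $n=2$, by hashing in the style of Goldreich and Levin \cite{GL}. Both apply a bank of filters that separates the frequencies from one another. In dimension $d$ the one-dimensional filters cost about $k\log^dN$.

Kapralov, Velingker and Zandieh \cite{KVZ} obtained time $k^3\polylog N$ in every dimension by fitting the filters to the support. They singled out three things that stand in the way of nearly linear time. No short filter with sharp buckets is known in high dimension. No dimension-independent hashing lemma is known. Finally, evaluating a sparse signal even on a box of $k$ points is expensive. We show that these obstacles are inherent to filtering, and that fitting the filters to the support does not remove them.

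Our bounds hold already for the \emph{estimation problem} of \cite{KVZ}, in which the support is known. Write $\chi_f(t)=e^{2\pi i\langle f,t\rangle/n}$.
\begin{equation}\label{eq:problem}
\begin{split}
\textbf{Input:}&\quad\text{a set $S\subseteq\Z_n^d$ and access to $x=\textstyle\sum_{f\in S}c_f\chi_f$}\\
\textbf{Output:}&\quad\text{the coefficients $(c_f)_{f\in S}$}
\end{split}
\end{equation}

\begin{theorem}[Main result, informal version of Theorem~\ref{thm:main}]
Let $n\ge4$ and $k\le N^{1/3}$ be powers of two. There is a set $S$ of at most $2k$ frequencies on which every filter-based algorithm for \eqref{eq:problem} with inverse polynomial error performs $k\cdot2^{\Omega(\min\{d,\log k\})}/\polylog N$ operations.
\end{theorem}

The hard signal is a periodic signal plus $k$ tones at random frequencies.

\subsection{Significance of the results and related work}

\paragraph{Significance.}
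Bringmann et al.\ \cite{BKM} ask whether the dependence of Sparse FFT on the dimension is inherent. We answer this for filter-based algorithms. The groups $\Z_{4^d}$, $\Z_2^{2d}$ and $\Z_4^d$ have the same order, and the FFT costs the same on each. For $d=2\log k$, estimation by filtering costs $k\polylog k$ on the first two and $k^{1+\Omega(1)}$ on the third. To our knowledge this is the first lower bound for Sparse FFT that exceeds $k\polylog N$ while leaving the choice of samples free. It concerns computation rather than information, since $O(k\log k)$ random samples determine the coefficients stably on every group.

\paragraph{What is not proved.}
We do not prove a lower bound for all algorithms. The model of Section~\ref{sec:overview} limits the cancellation between different paths from a sample to an output. It excludes Prony's method and fast matrix multiplication. It also excludes a general composition of two dense FFTs, which is why subtraction in time domain gets a separate theorem. The constant in our exponent is very small, and we have not tried to optimize it.

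\paragraph{Earlier upper bounds.}
Bringmann et al.\ \cite{BKM} improved the bound of \cite{KVZ} to $k^22^{O(\sqrt{\log k\log\log N})}\polylog N$. Cheraghchi and Lyu \cite{CL} handle arbitrary noise in every dimension in time $k^{7/2}\polylog N$. Kapralov's algorithm \cite{Kap} is linear in $k$ but has a factor $\log^{d+3}N$.

\paragraph{Earlier lower bounds.}
The closest result is in \cite{BKM}. Under the Orthogonal Vectors hypothesis, evaluating $k$ given frequencies at $k$ given points takes nearly quadratic time. There the points are chosen by an adversary, and the bound holds for $d=1$, so it does not distinguish between dimensions. Sample lower bounds, such as that of \cite{HIKP}, are at most $k\polylog N$. For the dense transform, $\Omega(N\log N)$ is known with bounded coefficients \cite{Mor} or bounded condition number \cite{Ail}, and it fails for unrestricted circuits \cite{OAI}. Miller \cite{Mil} used a restriction on cancellation, motivated by rounding errors, to prove lower bounds for matrix multiplication.

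\paragraph{Sources of the techniques.}
Lemma~\ref{lem:blocks} is a weighted form of the rectangle arguments of Nechiporuk, Mehlhorn and Pippenger for monotone circuits (see \cite{JS}). Lemma~\ref{lem:energy} uses sums of dilates as in Bukh \cite{Buk}. Green, Manners and Tao \cite{GMT} use $X+2Y$ in a similar way to control a set modulo $2$. The sampling step is Maurey's method, as used in \cite{RV}, and resembles path sampling for neural networks \cite{BK}. The second-sample argument is due to Vapnik and Chervonenkis \cite{VC}. The upper bound combines a random change of basis \cite{IK} with Taylor expansion \cite{AD}.

\section{Overview of results and techniques}\label{sec:overview}

Let $G=\Z_n^d$. A \emph{filter} is a function $g:G\to\C$, and its \emph{response} at a frequency $f$ is $\wh g(f)=\sum_tg(t)\chi_f(t)$. Thus $\sum_tg(t)x(t)=\sum_fc_f\wh g(f)$.

\begin{definition}[Linear circuit]
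A \emph{linear circuit} is a sequence of gates. Each gate is either a new input or has the form $\alpha v'+\beta v''$, where $v',v''$ are earlier gates and $\alpha,\beta\in\C$. Some distinct gates are marked as outputs. The \emph{size} is the number of gates, inputs included. A gate $v$ computes a linear form in the inputs, with coefficient vector $g_v$. Its \emph{absolute vector} $a_v$ is the coefficient vector obtained when every constant in the circuit is replaced by its modulus.
\end{definition}

The absolute vector is the quantity that appears in the standard componentwise bound on rounding errors \cite{Hig}. If each input reaches $v$ along at most one path, then $a_v=|g_v|$.

\begin{definition}[Estimation circuit]\label{def:est}
An \emph{estimation circuit} for $S$ consists of the following.
\begin{itemize}
\item A linear circuit whose inputs are samples $x(t)$ at distinct points. It has one output for each $f\in S$, whose filter $m_f$ satisfies $\wh m_f(f)=1$. We write $a_f$ for the absolute vector of this output.
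\item A set $\mathcal C$ of ordered pairs of distinct elements of $S$, called \emph{collisions}.
\end{itemize}
Its \emph{cost} is the size plus $|\mathcal C|$. Its \emph{leakage} is
\[
\frac1{|S|}\sum_{f\ne f'\in S,\ (f,f')\notin\mathcal C}|\wh m_f(f')|^2 .
\]
Its \emph{growth} is the least $\Lambda$ such that $\|m_f\|_1\le\Lambda$ and $\|a_f\|_2\le\Lambda\|m_f\|_2$ for all $f\in S$.
\end{definition}

The output for $f$ equals $c_f+\sum_{f'\ne f}\wh m_f(f')c_{f'}$. A collision is a term of this sum that the algorithm intends to subtract. We charge one operation for it and grant the value $c_{f'}$ for free. Leakage measures the remaining terms. Designing the circuit is also free, so the model allows any use of randomness and any dependence on $S$.

\paragraph{Examples.}
The radix-two FFT has growth $1$. The estimation algorithm of \cite{KVZ} has growth $1$, leakage $0$ and cost $O(|S|^2)$. Its filters have $\ell_1$ norm $1$, and $f$ collides with the frequencies peeled before it. For $n=2$, Hadamard transforms on $O(\log|S|)$ random subspaces give growth $1$, leakage $0$, no collisions and cost $O(|S|\log^2|S|)$. For $d=1$, the windows of \cite{HIKP} give leakage $\delta$ with growth $O(\log(N/\delta))$ and cost $|S|\polylog(N/\delta)$.

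\paragraph{The hard instance.}
Let $n\ge4$ and $2\le k\le N^{1/3}$ be powers of two. Logarithms are to base two. Put $\mu=\lceil(\log k)/d\rceil$ and $b=2^\mu$. Then $b^2$ divides $n$, because $\lceil j/3\rceil\le j/2$ for all integers $j\ge2$. Choose $b_1,\dots,b_d\in\{b/2,b\}$ with product $k$, and let
\[
H=\{t\in G: b_i\mid t_i\text{ for all }i\},\qquad V=\{f:\chi_f=1\text{ on }H\}.
\]
So $V$ is a regular grid of $k$ frequencies. Let $\xi=(\xi_1,\dots,\xi_k)$ be independent uniform frequencies, and put
\[
S(\xi)=V\cup\{\xi_1,\dots,\xi_k\}.
\]

The following results hold for some absolute constants $c,C>0$.

\begin{theorem}[Lower bound for estimation]\label{thm:main}
Let $\delta\ge0$ and $D=\min\{2^d,k,1/\delta\}$, and suppose that $D\ge\log^CN$. With probability at least $9/10$ over $\xi$, every estimation circuit for $S(\xi)$ with leakage at most $\delta$ and growth at most $D^c$ has cost more than $kD^c$.
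\end{theorem}

In particular, the filter and the hashing lemma sought in \cite{KVZ} cannot both exist. A \emph{hashing scheme of length $s$} multiplies the signal by a window that has $\ell_1$ norm at most $1$ and at most $s$ nonzero entries. It adds each product into one of at most $s$ cells and applies a radix-two FFT of any shape to the cells. It then assigns to each frequency $f$ one FFT output, whose filter we call $g_f$. All of these choices may be random.

\begin{corollary}[No dimension-independent hashing]\label{cor:hash}
Let $D=\min\{2^d,k\}\ge\log^CN$. Suppose that a hashing scheme of length $s$ always has $|\wh g_f(f)|\ge D^{-c/2}$, and that $\Pr[|\wh g_f(f')|>k^{-2}]\le D^{c/2}/k$ whenever $f'\ne f$. Then $s\ge kD^{c/2}$.
\end{corollary}

\paragraph{Subtraction in time domain.}
Some algorithms, such as \cite{Kap}, remove known frequencies by evaluating them at the sample points. Call the $k$ cosets of $H$ \emph{classes}. A sample set that determines the coefficients on $V$ must meet every class. The box $\prod_i\{0,\dots,b_i-1\}$ is one such set. The next theorem shows that no such set is cheap to evaluate on.

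\begin{theorem}[Lower bound for subtraction]\label{thm:sub}
Let $D=\min\{2^d,k\}\ge\log^CN$. With probability at least $9/10$ over $\xi$ the following holds. Let $R\subseteq\{\xi_1,\dots,\xi_k\}$ have at least $kD^{-c}$ elements, and let $T\subseteq G$ meet at least $kD^{-c}$ classes. Consider a linear circuit with inputs indexed by $R$ and outputs indexed by $T$, such that
\[
|g_t(f)-\chi_f(t)|\le\tfrac12\quad\text{and}\quad\|a_t\|_2\le D^c\|g_t\|_2\qquad(t\in T,\ f\in R).
\]
Then its size is more than $kD^c$.
\end{theorem}

\paragraph{Tightness.}
At leakage $2^{-d}$ and for $d\le\log k$, the dependence on $d$ in Theorem~\ref{thm:main} is correct up to the constant in the exponent.

\begin{theorem}[Upper bound]\label{thm:upper}
For every power of two $n$, every nonempty $S\subseteq\Z_n^d$ has an estimation circuit with no collisions, leakage at most $2^{-d}$, growth $2^{O(d)}$ and cost $2^{O(d)}|S|\log(2|S|)$.
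\end{theorem}

\subsection{Outline of the lower bound}

\paragraph{Carries spread a tone over the grid.}
A \emph{transversal} is a set with at most one point in each class. To resolve $V$, a circuit must put substantial weight on some transversal $W$. In the Hadamard case $W$ can be a subgroup. In dimension one it can be an interval, which is closed under addition with constant probability. In our group, carries keep every transversal exponentially far from being a subgroup. Seen through $W$, a random tone therefore spreads over exponentially many grid frequencies, too many to list as collisions.

\paragraph{The circuit knows the tones.}
This would finish the proof if the circuit were independent of $\xi$. But the circuit may try to place zeros of its filters at $\xi_1,\dots,\xi_k$, and it has more than $k$ parameters with which to do so. A union bound over circuits is not available.

We define a test function $\phi$ on frequencies. Its mean over all frequencies is noticeable, while its mean over $\xi$ is tiny if the circuit works. We then compress the circuit. Its matrix is close to a sum of flat rank-one blocks. A random $\tau\times\tau$ piece of such a block supplies $\tau^2$ entries for the price of naming $2\tau$ indices. This lets us approximate $\phi$ using a matrix described by far fewer than $k$ bits. Here too we need the spreading of tones, to control the sampling error.

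The transversal $W$ also depends on $\xi$, and it cannot be compressed. However, $\phi$ is linear in the indicator of $W$, so we can maximize over $W$ one class at a time. It follows that no test of this kind distinguishes $\xi$ from a fresh sample, which is a contradiction.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and parameters. Section~\ref{sec:energy} treats transversals, and Section~\ref{sec:blocks} decomposes circuits. Sections~\ref{sec:main}, \ref{sec:sub} and~\ref{sec:upper} prove Theorems~\ref{thm:main}, \ref{thm:sub} and~\ref{thm:upper}.

\section{Preliminaries and notation}\label{sec:prelim}

For a matrix $M$, we write $\|M\|_1$ for the sum of the moduli of its entries and $\|M\|_F$ for its Frobenius norm. Moduli of vectors and matrices, and inequalities between them, are taken entrywise. A vector $y$ is \emph{$\sigma$-flat} if $\|y\|_\infty\le\|y\|_1/\sigma$. The characters $\chi_f$ with $f\in V$ are exactly the characters of $G/H$, and we use Parseval's identity on this group freely. The \emph{additive energy} $\en(W)$ is the number of solutions of $t_1+t_2=t_3+t_4$ in $W$.

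We use four published results.

\begin{fact}[Balog--Szemer\'edi--Gowers; see \cite{TV}]\label{f:bsg}
There is a constant $C_1\ge1$ with the following property. If $W$ is a nonempty finite subset of an abelian group, $K\ge1$ and $\en(W)\ge|W|^3/K$, then some $U\subseteq W$ has $|U|\ge(2K)^{-C_1}|W|$ and $|U+U|\le(2K)^{C_1}|U|$.
\end{fact}

\begin{fact}[Pl\"unnecke, Ruzsa; see \cite{TV}]\label{f:pr}
For finite subsets of an abelian group, $|U+U|\le K|U|$ implies $|U-U-U|\le K^3|U|$. Also $|Y|\,|X-Z|\le|X-Y|\,|Y-Z|$.
\end{fact}

For a sequence $\zeta$ of $k$ frequencies, put $\|g\|_\zeta^2=\frac1k\sum_j|\wh g(\zeta_j)|^2$.

\begin{fact}[Restricted isometry; \cite{RV}, {\cite[Theorem 12.31]{FR}}]\label{f:rip}
There is a constant $C_2$ such that the following holds if $k\ge C_2r\ln^4N$ and $\zeta$ is uniformly random. With probability at least $1-N^{-\ln^3N}$, every $g$ with at most $r$ nonzero entries satisfies $\frac12\|g\|_2^2\le\|g\|_\zeta^2\le\frac32\|g\|_2^2$.
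\end{fact}

\begin{fact}[Convex concentration; {\cite[Theorem 6.10]{BLM}}]\label{f:conc}
If $\Phi:\mathbb R^k\to\mathbb R$ is convex and $\lambda$-Lipschitz, and $\epsilon$ is uniform in $\{\pm1\}^k$, then $\Pr[\Phi(\epsilon)>\E\Phi+u]\le e^{-u^2/(8\lambda^2)}$ for all $u>0$.
\end{fact}

\paragraph{Sampling.}
An \emph{atom} is either $0$ or a vector $\omega e_t$, where $e_t$ is a coordinate vector and $\omega\in\{\pm1\pm i\}$. Every $y$ with $\|y\|_1\le1$ is the mean of a random atom. To see this, pick $t$ with probability $|y(t)|$ and then pick $\omega$ with mean $y(t)/|y(t)|$; take $0$ with the remaining probability. A \emph{$q$-sample} $\wt y$ of $y$ is the average of $q$ independent such atoms. For every linear map $\mathcal L$ into a Hilbert space, independence and convexity give
\begin{equation}\label{eq:maurey}
\E\|\mathcal L(\wt y-y)\|^2\le\frac2q\sum_t|y(t)|\,\|\mathcal Le_t\|^2,\qquad
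\E\|\mathcal L\wt y\|^2\le2\sum_t|y(t)|\,\|\mathcal Le_t\|^2 .
\end{equation}

\paragraph{Parameters.}
Let $c_0\le1/3$ be the constant of Lemma~\ref{lem:energy}, whose proof does not use the parameters below. Set $c=c_0/800$ and
\[
L=\lceil D^c\rceil,\qquad\theta=L^{-700},\qquad\tau=L^{50},\qquad\sigma=\lceil k/\tau^3\rceil .
\]
Let $L_0$ be a sufficiently large absolute constant. Since $\log N\ge2$, we can choose $C$ so that $D\ge\log^CN$ implies
\begin{equation}\label{eq:param}
D^c\ge L_0\log^4N\qquad\text{and}\qquad3D^{-c_0}\le\theta .
\end{equation}
In particular $k\ge D\ge L^{700}$. The notation $\lesssim$ hides absolute constants that do not depend on $L_0$. Such constants can be absorbed into a factor $L$.

\begin{definition}[Regular sequence]
A sequence $\zeta$ of $k$ frequencies is \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] Its entries are distinct and lie outside $V$.
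\item[(R2)] $|\frac1k\sum_j\chi_{\zeta_j}(z)|\le k^{-1/3}$ for every nonzero $z\in G$.
\item[(R3)] Every filter $g$ satisfies
\[
\|g\|_\zeta\le2\|g\|_2+3\sqrt{L/k}\,\|g\|_1,\qquad\|g\|_2\le2\|g\|_\zeta+3\sqrt{L/k}\,\|g\|_1 .
\]
\item[(R4)] Every filter $y$ with $\|y\|_1\le1$ satisfies, for a uniform frequency $\eta$,
\[
\#\{j:|\wh y(\zeta_j)|\ge3L^{-4}\}\le2k\Pr[|\wh y(\eta)|\ge L^{-4}]+L^{11}.
\]
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:regular}
A uniformly random sequence is regular with probability at least $0.99$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\section{Transversals and the spreading of tones}\label{sec:energy}

The next lemma is the only place where the shape of the group matters.

\begin{lemma}[Energy of a transversal]\label{lem:energy}
There is an absolute constant $0<c_0\le1/3$ such that every transversal $W$ satisfies $\en(W)\le2k^3\min\{2^d,k\}^{-c_0}$.
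\end{lemma}

\begin{proof}
Assume that $W$ is nonempty and write $\en(W)=k^3/K$. From $\en(W)\le|W|^3\le k^3$ we get $K\ge1$, $|W|\ge k/K$ and $\en(W)\ge|W|^3/K$. Let $U$ be given by Fact~\ref{f:bsg}. Put $K_1=(2K)^{C_1}$ and $U_j=\{2^ju:u\in U\}$.

If $bz=0$, then every coordinate of $z$ is divisible by $n/b$, hence by $b$, so $z\in H$. Multiplication by $b$ is therefore injective on $U$, and $|U_j|=|U|$ for $0\le j\le\mu$. Also $bG\subseteq H$. So for $u,u'\in U$ the element $u-bu'$ determines the class of $u$, then $u$, and then $u'$. This shows that
\[
|U-U_\mu|=|U|^2 .
\]

On the other hand, Fact~\ref{f:pr} gives $|U_j-U_{j+1}|\le|U-U_1|\le K_1^3|U|$. For $1\le j<\mu$ it also gives
\[
|U-U_{j+1}|\le\frac{|U-U_j|\,|U_j-U_{j+1}|}{|U_j|}\le K_1^3\,|U-U_j| .
\]
Hence $|U|\le K_1^{3\mu}$, and $k\le KK_1|U|\le(2K)^{5C_1\mu}$. Since $(\log k)/\mu\ge\frac12\min\{d,\log k\}$, the lemma holds with $c_0=1/(10C_1)$.
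\end{proof}

For a transversal $W$, a frequency $\eta$, a grid frequency $f\in V$ and a vector $u\in\C^V$, define
\[
X_f(\eta)=\frac1k\sum_{t\in W}\chi_f(t)\overline{\chi_\eta(t)},\qquad X_u(\eta)=\sum_{f\in V}u(f)X_f(\eta).
\]
Thus $X_f(\eta)$ measures how much of the tone $\eta$ appears at $f$ when the signal is observed on $W$.

\begin{lemma}[Spreading]\label{lem:spread}
Let $W$ be a transversal and let $\zeta$ be regular. Then
\begin{itemize}
\item[(a)] $\sum_{f\in V}|X_f(\eta)|^2\le1$ for every $\eta$;
\item[(b)] $\sum_j\sum_{f\in V}|X_f(\zeta_j)|^4\le\theta k$;
\item[(c)] $\sum_j|X_u(\zeta_j)|^2\lesssim L\|u\|_2^2$ for every $u\in\C^V$.
\end{itemize}
\end{lemma}

\begin{proof}
By Parseval, the sum in (a) equals $|W|/k$.

For (b), orthogonality on $G/H$ gives
\[
\sum_{f\in V}|X_f(\eta)|^4=k^{-3}\sum\overline{\chi_\eta(t_1+t_2-t_3-t_4)} ,
\]
where the sum is over quadruples in $W$ with $t_1+t_2-t_3-t_4\in H$. There are at most $k^3$ of them. By (R2), the average over $\eta=\zeta_1,\dots,\zeta_k$ is at most $\en(W)/k^3+k^{-1/3}$. This is at most $\theta$ by Lemma~\ref{lem:energy} and \eqref{eq:param}.

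For (c), let $y=\frac1k\mathbf 1_W\cdot\overline{\sum_fu(f)\chi_f}$, so that $|X_u|=|\wh y|$. Parseval gives $\|y\|_2^2\le\|u\|_2^2/k$, and $\|y\|_1^2\le k\|y\|_2^2$ because $|W|\le k$. Now apply (R3).
\end{proof}

\section{Decomposing a circuit into flat blocks}\label{sec:blocks}

\begin{lemma}[Block decomposition]\label{lem:blocks}
Consider a linear circuit of size at most $s$. Let $M$ and $A$ be the matrices whose rows are the coefficient vectors and the absolute vectors of its outputs. For all positive integers $p,q,J$ we can write
\[
M=\sum_i\lambda_i\,u_i\otimes g_i+Z ,
\]
where $\lambda_i>0$, each $u_i$ is a $p$-flat vector on the outputs, each $g_i$ is a $q$-flat vector on the inputs, $\|u_i\|_1=\|g_i\|_1=1$, and
\[
\sum_i\lambda_i|u_i|\otimes|g_i|\le A,\qquad\|Z\|_1\le J\sqrt{3spq}\,\|A\|_F+se^{-J}\|A\|_1 .
\]
\end{lemma}

\begin{proof}
We first describe how to \emph{$q$-split} a vector $y$. Remove the largest entry as long as what remains is not $q$-flat, but stop after $qJ$ removals. Each removal multiplies the $\ell_1$ norm by at most $1-1/q$. So $y=y^\sharp+y^\flat$ with disjoint supports, where $y^\sharp$ has at most $qJ$ nonzero entries, and $y^\flat$ is either $q$-flat or \emph{negligible}, meaning $\|y^\flat\|_1\le e^{-J}\|y\|_1$.

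Process the gates in order. For an input $v$, put $h_v=g_v$ and $y_v=r_v=0$. For $v=\alpha v'+\beta v''$, $q$-split the vector $y_v=\alpha h_{v'}+\beta h_{v''}$, and put $h_v=y_v^\sharp$ and $r_v=y_v^\flat$. Then $h_v$ has at most $qJ$ nonzero entries, and $r_v$ has at most $2qJ$.

Let $\pi(w,v)$ be the sum, over all paths from $w$ to $v$, of the product of the constants on the path, with $\pi(v,v)=1$. Let $\pi^+(w,v)$ be the same sum with moduli. Since $|h_v|+|r_v|=|y_v|$ at every gate that is not an input, induction on $v$ gives
\begin{equation}\label{eq:paths}
g_v=h_v+\sum_w\pi(w,v)r_w,\qquad|h_v|+\sum_w\pi^+(w,v)|r_w|\le a_v .
\end{equation}

Let $\pi_w$ be the vector $(\pi(w,v))_v$ indexed by the outputs, and $p$-split it. Let $M_0$ be the matrix whose rows are the vectors $h_v$ of the outputs. By \eqref{eq:paths},
\[
M=\Big(M_0+\sum_w\pi_w^\sharp\otimes r_w\Big)+\sum_w\pi_w^\flat\otimes r_w ,
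\]
and the moduli of all these terms add up to at most $A$.

The matrix in parentheses has at most $sqJ+2spqJ^2\le3spqJ^2$ nonzero entries. By Cauchy--Schwarz its $\ell_1$ norm is at most $J\sqrt{3spq}\,\|A\|_F$. If $\pi_w^\flat$ or $r_w$ is negligible, then
\[
\|\pi_w^\flat\otimes r_w\|_1\le e^{-J}\|\pi_w\otimes y_w\|_1\le e^{-J}\|A\|_1 ,
\]
because $|y_w|\le a_w$ and $\pi^+(w,v)a_w\le a_v$. Put all of these terms into $Z$. Every remaining nonzero term is a product of two flat vectors, which we normalize.
\end{proof}

We will use the lemma with $s=Lk$, $\{p,q\}=\{\tau,\sigma\}$, $J=L$ and $\|A\|_1\le L^4k$. Since $e^L\ge N\ge L^5k^2$, it then gives
\begin{equation}\label{eq:Z}
\|Z\|_1\lesssim L^{3/2}\|A\|_F\,k/\tau+1 .
\end{equation}

\section{The lower bound for estimation}\label{sec:main}

Call $\xi$ \emph{easy} if it is regular and $S(\xi)$ has an estimation circuit with cost at most $Lk$, growth at most $L$ and leakage at most $1/D$. We show that a random $\xi$ is unlikely to be easy.

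Let $B$ be a $V\times G$ matrix with rows $B_f$, and let $W$ be a transversal. Their \emph{test function} is
\[
\phi_{B,W}(\eta)=\sum_{f\in V}X_f(\eta)\,\wh{B_f}(\eta).
\]
For a sequence $\zeta$ of $k$ frequencies, define two Hilbert seminorms of $B$ by
\[
P_\zeta(B)^2=\sum_{f\in V}\|B_f\|_\zeta^2,\qquad Q_{\zeta,W}(B)^2=\frac1k\sum_j|\phi_{B,W}(\zeta_j)|^2 .
\]
By Lemma~\ref{lem:spread}(a), $Q_{\zeta,W}\le P_\zeta$. For two sequences $\xi,\xi'$, the \emph{discrepancy} of the test is
\[
\Delta(B,W)=\Big|\frac1k\sum_j\big(\phi_{B,W}(\xi_j)-\phi_{B,W}(\xi'_j)\big)\Big| .
\]

\subsection{A small circuit gives a test with large discrepancy}

Fix an easy $\xi$ and a circuit that witnesses this. Every response has modulus at most $\|m_f\|_1\le L$. Counting the diagonal, the collisions and the leakage, we get
\begin{equation}\label{eq:resp}
\sum_{f,f'\in S(\xi)}|\wh m_f(f')|^2\le2k+L^3k+2k\lesssim L^3k .
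\end{equation}
By (R1) and (R3), it follows that $\sum_{f\in V}\|m_f\|_2^2\lesssim L^3$. So there is a set $V'\subseteq V$ of size $k/2$ on which $\|m_f\|_2^2\lesssim L^3/k$.

Let $M$ and $A$ be the $V\times G$ matrices with rows $m_f$ and $a_f$ for $f\in V'$, and zero rows elsewhere. The circuit has growth at most $L$ and at most $Lk$ inputs. Together with (R3), this gives
\begin{equation}\label{eq:norms}
\|M\|_F^2\lesssim L^3,\qquad\|A\|_F^2\lesssim L^5,\qquad\max_f\|A_f\|_1\lesssim L^3,\qquad P_\zeta(M)^2\lesssim L^3
\end{equation}
for every regular $\zeta$.

\begin{lemma}[Existence of a test]\label{lem:test}
There is a transversal $W$ such that, for a uniformly random $\xi'$, we have $\Delta(M,W)\ge2L^{-6}$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
\emph{The mean over all frequencies.} Put $h(t)=\sum_{f\in V'}m_f(t)\chi_f(t)$, so that $\sum_th(t)=k/2$. For a class $\beta$, let $h(\beta)$ and $m_f(\beta)$ denote the sums of these functions over $\beta$. Each $\chi_f$ with $f\in V$ is constant on classes. By Cauchy--Schwarz, Parseval and \eqref{eq:resp},
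\[
\sum_\beta|h(\beta)|^2\le k\sum_{f\in V'}\sum_\beta|m_f(\beta)|^2=\sum_{f\in V'}\sum_{f'\in V}|\wh m_f(f')|^2\lesssim L^3k .
\]
At most $k/L^4$ classes contain more than $L^5$ sample points. Their total contribution to $\sum_th(t)$ has modulus $O(k/\sqrt L)\le k/4$. The other sample points can be partitioned into $L^5$ transversals. One of them, $W$, has $|\sum_{t\in W}h(t)|\ge k/(4L^5)$. For a uniform frequency $\eta$, orthogonality on $G$ gives
\[
|\E\,\phi_{M,W}(\eta)|=\Big|\frac1k\sum_{t\in W}h(t)\Big|\ge\frac1{4L^5}.
\]

\emph{The mean over $\xi$.} This mean is $\frac1k\sum_j\sum_{f\in V'}X_f(\xi_j)\wh m_f(\xi_j)$. By Cauchy--Schwarz and Lemma~\ref{lem:spread}(a), the pairs $(f,\xi_j)$ that are not collisions contribute at most $\sqrt{2/D}$. By H\"older's inequality and Lemma~\ref{lem:spread}(b), the collisions contribute at most
\[
\frac Lk\,(Lk)^{3/4}(\theta k)^{1/4}\le L^2\theta^{1/4}.
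\]
So the mean over $\xi$ has modulus at most $L^{-6}$.

\emph{The mean over $\xi'$.} By Lemma~\ref{lem:spread}(a), $\E|\phi_{M,W}(\eta)|^2\le\|M\|_F^2\lesssim L^3$. By Chebyshev's inequality, the mean over $\xi'$ is within $L^{-6}$ of $\E\phi_{M,W}(\eta)$, except with probability $O(L^{15}/k)\le0.01$. Finally, $1/(4L^5)-2L^{-6}\ge2L^{-6}$.
\end{proof}

\subsection{Compressing the test}

Put $\ell=\lceil k\tau^{-3/2}\rceil$. Let $\mathcal N$ be the family of all matrices
\begin{equation}\label{eq:net}
B=\frac{L^4k}{\ell}\sum_{p=1}^{\ell}u^{(p)}\otimes g^{(p)}+\frac{L^5k}{\tau}\,Z' ,
\end{equation}
where each $u^{(p)}\in\C^V$ and each $g^{(p)}\in\C^G$ is an average of $\tau$ atoms, and $Z'\in\C^{V\times G}$ is an average of $\ell\tau$ atoms. This family does not depend on $\xi$ or on the circuit. Since $\ell\tau\le2kL^{-25}$,
\begin{equation}\label{eq:count}
\ln|\mathcal N|\le3\ell\tau\ln(4N^2+1)\le kL^{-24}.
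\end{equation}

\begin{definition}
A pair $(\xi,\xi')$ is \emph{distinguishable} if some $B\in\mathcal N$ and some transversal $W$ satisfy
\begin{align}
P_\xi(B)^2+P_{\xi'}(B)^2&\le kL^{-16},\label{eq:d1}\\
Q_{\xi,W}(B)^2+Q_{\xi',W}(B)^2&\le L^4,\label{eq:d2}\\
\Delta(B,W)&\ge L^{-6}.\label{eq:d3}
\end{align}
\end{definition}

\begin{lemma}[Compression]\label{lem:compress}
Let $\xi$ be easy, with $M$ and $W$ as above. If $\xi'$ is regular and $\Delta(M,W)\ge2L^{-6}$, then $(\xi,\xi')$ is distinguishable.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:blocks} to the outputs in $V'$, so that the $u_i$ are $\tau$-flat and the $g_i$ are $\sigma$-flat. By \eqref{eq:Z} and \eqref{eq:norms},
\begin{equation}\label{eq:mass}
\max_f\sum_i\lambda_i|u_i(f)|\lesssim L^3,\qquad\sum_i\lambda_i\lesssim L^3k,\qquad\|Z\|_1\le L^5k/\tau .
\end{equation}

Choose a random matrix $B$ of the form \eqref{eq:net} as follows. Independently for each $p$, pick an index $i$ with probability $\lambda_i/(L^4k)$, and let $u^{(p)}$ and $g^{(p)}$ be independent $\tau$-samples $\wt u_i$ and $\wt g_i$. With the remaining probability let both be zero. Let $Z'$ be an independent $\ell\tau$-sample of $\tau Z/(L^5k)$. Then $\E B=M$.

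Let $\zeta\in\{\xi,\xi'\}$, and let $\nu$ be either $P_\zeta$ or $Q_{\zeta,W}$. We have $L^4k/\ell\le L^{79}$ and $(L^5k/\tau)^2/(\ell\tau)\le kL^{-65}$. So independence and \eqref{eq:maurey} give
\begin{equation}\label{eq:var}
\E\,\nu(B-M)^2\le L^{79}\sum_i\lambda_i\,\E\,\nu(\wt u_i\otimes\wt g_i)^2+2kL^{-65}\max_{f,t}\nu(e_f\otimes e_t)^2 .
\end{equation}
Flatness, \eqref{eq:maurey} and (R3) give, for every $i$ and every frequency $\eta$,
\begin{equation}\label{eq:three}
\E\|\wt u_i\|_2^2\le\frac3\tau,\qquad\E|\wh{\wt g_i}(\eta)|^2\le|\wh g_i(\eta)|^2+\frac2\tau,\qquad\sum_j|\wh g_i(\zeta_j)|^2\lesssim\frac k\sigma+L\lesssim\tau^3 .
\end{equation}

\emph{The seminorm $P_\zeta$.} We have $P_\zeta(u\otimes g)=\|u\|_2\|g\|_\zeta$. By \eqref{eq:three} and $k\ge\tau^4$, this gives $\E P_\zeta(\wt u_i\otimes\wt g_i)^2\lesssim\tau^{-2}$. Also $P_\zeta(e_f\otimes e_t)=1$. Hence
\[
\E\,P_\zeta(B-M)^2\lesssim L^{79}\cdot L^3k\cdot L^{-100}+kL^{-65}\lesssim kL^{-18}.
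\]

\emph{The seminorm $Q_{\zeta,W}$.} We have $\phi_{u\otimes g,W}=X_u\wh g$. By Lemma~\ref{lem:spread}(c), $Q_{\zeta,W}(e_f\otimes e_t)^2\lesssim L/k$. For a block, \eqref{eq:three} gives
\[
k\,\E\,Q_{\zeta,W}(\wt u_i\otimes\wt g_i)^2\le\frac2\tau\,\E\sum_j|X_{\wt u_i}(\zeta_j)|^2+\sum_j|\wh g_i(\zeta_j)|^2\,\E|X_{\wt u_i}(\zeta_j)|^2 .
\]
The first term is $O(L/\tau^2)$ by Lemma~\ref{lem:spread}(c). For the second, put $\kappa_f=(\sum_j|X_f(\zeta_j)|^4)^{1/2}$. Use the second inequality of \eqref{eq:maurey}, then Cauchy--Schwarz in $j$, and then $|\wh g_i|\le1$ with \eqref{eq:three}. This bounds the second term by
\[
2\sum_f|u_i(f)|\sum_j|\wh g_i(\zeta_j)|^2|X_f(\zeta_j)|^2\lesssim\tau^{3/2}\sum_f|u_i(f)|\,\kappa_f .
\]
By Lemma~\ref{lem:spread}(b) and Cauchy--Schwarz, $\sum_f\kappa_f\le k\sqrt\theta$. Substituting into \eqref{eq:var} and using \eqref{eq:mass}, we get
\[
\E\,Q_{\zeta,W}(B-M)^2\lesssim L^{79}\big(L^4\tau^{-2}+L^3\tau^{3/2}\sqrt\theta\,\big)+L^{-64}\lesssim L^{-17}.
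\]

By Markov's inequality, some $B\in\mathcal N$ satisfies all four bounds (two seminorms and two sequences) up to a factor $5$. Together with $Q_{\zeta,W}(M)^2\le P_\zeta(M)^2\lesssim L^3$, this gives \eqref{eq:d1} and \eqref{eq:d2}. Finally,
\[
\Delta(B,W)\ge\Delta(M,W)-Q_{\xi,W}(B-M)-Q_{\xi',W}(B-M)\ge L^{-6}.\qedhere
\]
\end{proof}

\subsection{Compressed tests do not distinguish random samples}

\begin{lemma}\label{lem:sym}
Two independent uniformly random sequences $\xi,\xi'$ are distinguishable with probability at most $0.01$.
\end{lemma}

\begin{proof}
Draw independent uniform signs $\epsilon_j$, and exchange $\xi_j$ with $\xi'_j$ whenever $\epsilon_j=-1$. This preserves the distribution of the pair. So it suffices to fix $\xi,\xi'$ and bound the probability over $\epsilon$. Conditions \eqref{eq:d1} and \eqref{eq:d2} do not depend on $\epsilon$.

Fix $B\in\mathcal N$ satisfying \eqref{eq:d1}, and let
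\[
\Phi(\epsilon)=\max_W\Big|\frac1k\sum_j\epsilon_j\big(\phi_{B,W}(\xi_j)-\phi_{B,W}(\xi'_j)\big)\Big| ,
\]
where $W$ ranges over the transversals that satisfy \eqref{eq:d2}. (The empty set is one.) The function $\Phi$ is convex, and by \eqref{eq:d2} it is $\sqrt{2L^4/k}$-Lipschitz.

To bound its mean, write $\phi_{B,W}=\frac1k\sum_{t\in W}\psi_t$, and define
\[
\psi_t(\eta)=\overline{\chi_\eta(t)}\sum_{f\in V}\chi_f(t)\wh{B_f}(\eta),\qquad
Y_t=\frac1k\sum_j\epsilon_j\big(\psi_t(\xi_j)-\psi_t(\xi_j')\big).
\]
A transversal has at most one point in each class, so
\[
\Phi\le\frac1k\sum_\beta\max_{t\in\beta}|Y_t| .
\]
The modulus $|\psi_t(\eta)|$ depends on $t$ only through its class $\beta$. Thus, for every $t\in\beta$, the squared moduli of the coefficients of the signs in $Y_t$ sum to at most
\[
s_\beta^2=\frac2{k^2}\sum_j\big(|\psi_t(\xi_j)|^2+|\psi_t(\xi'_j)|^2\big).
\]
Hoeffding's inequality and a union bound give $\E\max_{t\in\beta}|Y_t|\lesssim s_\beta\sqrt{\log N}$. By Parseval and \eqref{eq:d1},
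\[
\frac1k\sum_\beta s_\beta^2=\frac2k\big(P_\xi(B)^2+P_{\xi'}(B)^2\big)\le2L^{-16}.
\]
Hence $\E\Phi\lesssim L^{-8}\sqrt{\log N}$, and so $\E\Phi<L^{-6}/2$.

Fact~\ref{f:conc} now gives $\Pr[\Phi\ge L^{-6}]\le\exp(-kL^{-16}/64)$. By \eqref{eq:count}, the union bound over $B\in\mathcal N$ is at most $\exp(kL^{-24}-kL^{-16}/64)\le0.01$.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each easy $\xi$, fix a circuit and a transversal as in Lemma~\ref{lem:test}. By Lemmas~\ref{lem:regular}, \ref{lem:test} and~\ref{lem:compress}, the pair $(\xi,\xi')$ is then distinguishable with probability at least $0.98$ over $\xi'$. By Lemma~\ref{lem:sym}, a random $\xi$ is therefore easy with probability at most $0.02$. So with probability at least $0.97$ it is regular and not easy. Since $L\ge D^c$ and $\delta\le1/D$, every such $\xi$ satisfies the theorem.
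\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hash}]
Take a set $S$ given by Theorem~\ref{thm:main} with $\delta=1/k$. Declare a pair $(f,f')$ of distinct elements of $S$ a collision if $|\wh g_f(f')|>k^{-2}$. Fix an outcome of the scheme with at most $4kD^{c/2}$ collisions, and put $m_f=g_f/\wh g_f(f)$.

Each sample reaches each output along at most one path, so the growth is at most $D^{c/2}$. The leakage is at most $2k\cdot D^ck^{-4}\le1/k$. The cost is $O(s\log s+kD^{c/2})$. If $s<kD^{c/2}$, then by \eqref{eq:param} the cost is at most $kD^c$, a contradiction.
\end{proof}

\section{The lower bound for subtraction in time domain}\label{sec:sub}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
We show that every regular $\xi$ has the stated property. Suppose that there is such a circuit of size at most $Lk$. Keep only the outputs in a transversal $W\subseteq T$ with $|W|\ge k/L$. Let $M$ and $A$ be the $W\times R$ matrices with rows $g_t/k$ and $a_t/k$. Then $\|A\|_F\le2L$, $\|A\|_1\le2Lk$, and
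\[
\operatorname{Re}\sum_{t\in W,\,f\in R}M(t,f)\overline{\chi_f(t)}\ge\frac{|W||R|}{2k}\ge\frac k{2L^2}.
\]

Apply Lemma~\ref{lem:blocks}, whose conclusion is unchanged by scaling $M$ and $A$ together. This time take $\sigma$-flat vectors on the outputs and $\tau$-flat vectors on the inputs. By \eqref{eq:Z}, $\|Z\|_1\le k/(4L^2)$. Since $\sum_i\lambda_i\le2Lk$, some block $u\otimes g$ satisfies
\[
\sum_{f\in R}|g(f)|\,|\wh y(f)|\ge\frac1{8L^3},\qquad\text{where }y=\overline u .
\]
We have $|\wh y|\le1$, so the frequencies with $|\wh y(f)|\ge3L^{-4}$ carry at least $L^{-4}$ of the mass of $|g|$. As $g$ is $\tau$-flat, there are at least $\tau L^{-4}=L^{46}$ of them.

On the other hand, $y$ is supported on $W$ and $\|y\|_\infty\le1/\sigma$. For a uniform frequency $\eta$, Lemma~\ref{lem:energy} and \eqref{eq:param} give
\[
\E|\wh y(\eta)|^4\le\en(W)\,\sigma^{-4}\le\theta\tau^{12}/k=L^{-100}/k .
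\]
Thus $\Pr[|\wh y(\eta)|\ge L^{-4}]\le L^{-84}/k$. By (R4), at most $2L^{11}$ of the $\xi_j$ have $|\wh y(\xi_j)|\ge3L^{-4}$. This is a contradiction.
\end{proof}

\section{A matching upper bound}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $e(y)=e^{2\pi iy}$, and let $\|y\|$ be the distance from a real number $y$ to the nearest integer. Let $B$ be the least power of two with $B^d\ge2^{d+5}|S|$, so that $B^d\le2^{2d+5}|S|$. If $B\ge n$, use the full FFT.

Otherwise, choose a uniformly random invertible $d\times d$ matrix $\Sigma$ over $\Z_n$. Sample at the points $\Sigma a$ with $a\in\{0,\dots,B-1\}^d$. For $f\in S$, write $\Sigma^Tf/n=(h+\rho)/B$ with $h\in\Z^d$ and $\|\rho\|_\infty\le1/2$. The \emph{ideal filter} for $f$ gives the point $\Sigma a$ the weight
\[
B^{-d}\,\overline{\chi_f(\Sigma a)}=B^{-d}e(-\langle h,a\rangle/B)\sum_\alpha\gamma_\alpha(a/B)^\alpha ,
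\]
where the sum is the Taylor series of $e(-\langle\rho,a/B\rangle)$. The moduli of its coefficients of degree $j$ sum to at most $(\pi d)^j/j!$. Truncate the series at degree $20d$. The moduli of the omitted coefficients sum to at most $2^{-20d}e^{2\pi d}\le\varepsilon:=2^{-10d}$.

\emph{Cost and growth.} For each of the $2^{O(d)}$ retained exponents $\alpha$, compute one FFT of the array $(a/B)^\alpha x(\Sigma a)$. The output for $f$ combines entry $h$ of each FFT and divides by the response at $f$, which is within $\varepsilon$ of $1$. This has the stated cost. Before the division, every entry of the filter has modulus between $(1-\varepsilon)B^{-d}$ and $(1+\varepsilon)B^{-d}$, and every entry of the absolute vector is at most $e^{\pi d}B^{-d}$. So the growth is $2^{O(d)}$.

\emph{Leakage of the ideal filter.} Let $f'-f$ have order $q\ge2$. Then $z=\Sigma^T(f'-f)/n$ is uniform over the elements of order $q$ in the group $(q^{-1}\Z/\Z)^d$. These make up at least half of that group. The ideal response at $f'$ is $B^{-d}\sum_ae(\langle z,a\rangle)$. It vanishes if $q\le B$. If $q>B$, its mean square is at most $2B^{-d}$ by Parseval.

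\emph{Leakage from the truncation.} Summation by parts gives
\[
\Big|\frac1B\sum_{a=0}^{B-1}(a/B)^je(ay)\Big|\le\min\Big\{1,\frac1{2B\|y\|}\Big\}\qquad(j\ge0).
\]
Apply this with $y=z_i+\rho_i/B$. Truncation then changes the response at $f'$ by at most $\varepsilon\prod_iw(z_i)$, where $w(y)=\min\{1,1/(B\|y\|)\}$. Comparison with an integral shows that the sum of $w^2$ over $q^{-1}\Z/\Z$ is at most $1+4q/B$.

For each power of two $q\le B$, at most $q^d$ frequencies $f'$ have a difference of order $q$. Together they contribute at most $2((1+4q/B)^d-1)\le2\cdot5^dq/B$ to $\sum_{f'}\E\prod_iw(z_i)^2$. Each $f'$ with $q>B$ contributes at most $2(5/B)^d$. The total is at most $5^{d+1}$.

The final division multiplies the responses by at most $2$. So the expected leakage is at most
\[
8\big(2|S|B^{-d}+\varepsilon^25^{d+1}\big)\le2^{-d},
\]
and some $\Sigma$ attains this bound.
\end{proof}

\appendix
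\section{Proof of Lemma~\ref{lem:regular}}\label{app}

Property (R1) fails with probability at most $2k^2/N\le2/k$. By Hoeffding's inequality and a union bound, (R2) fails with probability at most $4N\exp(-k^{1/3}/4)$.

For (R3), apply Fact~\ref{f:rip} with $r=\lceil k/L\rceil$, which \eqref{eq:param} permits. Sort the entries of $g$ by decreasing modulus and cut them into blocks $g_0,g_1,\dots$ of $r$ entries. Then $\|g_{i+1}\|_2\le\|g_i\|_1/\sqrt r$, so $\sum_{i\ge1}\|g_i\|_2\le\|g\|_1/\sqrt r$. Therefore
\[
\|g\|_\zeta\le\sqrt{\tfrac32}\Big(\|g\|_2+\frac{\|g\|_1}{\sqrt r}\Big),\qquad
\|g\|_2\le\sqrt2\,\|g_0\|_\zeta+\frac{\|g\|_1}{\sqrt r}\le\sqrt2\,\|g\|_\zeta+(1+\sqrt3)\frac{\|g\|_1}{\sqrt r}.
\]

For (R4), let $\mathcal Y$ be the set of averages of $L^9$ atoms in $\C^G$, so that $|\mathcal Y|\le e^{L^{10}}$. For $y'\in\mathcal Y$, let $K(y')$ be the number of indices $j$ with $|\wh{y'}(\zeta_j)|\ge2L^{-4}$. This variable is binomial, so $\E e^{K(y')}\le e^{2\E K(y')}$. Hence, except with probability $e^{L^{10}-L^{11}}$,
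\[
K(y')\le2k\Pr[|\wh{y'}(\eta)|\ge2L^{-4}]+L^{11}\qquad\text{for all }y'\in\mathcal Y.
\]
Now let $\|y\|_1\le1$. By Hoeffding's inequality, the response of an $L^9$-sample of $y$ at a given frequency differs from that of $y$ by more than $L^{-4}$ with probability at most $4e^{-L/8}<1/N$. So some $y'\in\mathcal Y$ has $\|\wh y-\wh{y'}\|_\infty\le L^{-4}$, and (R4) follows.

By \eqref{eq:param}, the four failure probabilities add up to less than $0.01$.\qed

\end{document}
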